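# Finding the Sharp Error Constant of Robust Mean Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a $\gamma$ fraction of a $d$-dimensional Gaussian sample is corrupted, tractable estimators recover the mean to within $O(\gamma L)$, where $L=\sqrt{2\ln(1/\gamma)}$. We determine the constant in this bound as $\gamma\to0$. It is a step function of the exponent of the sample size. With about $d^m$ samples, a polynomial-time filter has error $(c_m+o(1))\gamma L$, where $c_1=2$, $c_2=0.722\ldots$, $c_3=0.428\ldots$ and $c_m\sim1/m$. No efficient statistical query algorithm does better with the equivalent of $d^{m+1-\xi}$ samples, for any $\xi>0$. We also obtain error $O(\gamma)$ in time $d^{O(L)}\mathrm{poly}(1/\gamma)$, and raise the known statistical query lower bound for that task from $d^{\Omega(\sqrt L)}$ to the matching $d^{\Omega(L)}$. The constants $c_m$ remain attainable under differential privacy.

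## 1 Introduction

### 1.1 Background and Problem Statement

The filtering algorithm of Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (DKKLMS) rests on a certificate of robustness: if the filtered data have nearly identity covariance, then their mean is accurate [2]. The guarantee is normally stated up to a constant. Dhar and Huang [1] wanted to calibrate noise to it, which requires an actual number, so they derived a strict bound. Their bound behaves like $3\sqrt{2\gamma}$ for small $\gamma$.

We ask what the best strict bound is, and whether any other tractable estimator has a better one. Write $L=\sqrt{2\ln(1/\gamma)}$. A certificate that checks $2m$ moments in every direction leaves an uncertainty of

$$\beta_m(\gamma)=\sup\big\{\theta:\ \text{some } Q \text{ with the first } 2m \text{ moments of } N(0,1) \text{ has } d_{TV}(Q,N(\theta,1))\le\gamma\big\}.$$

The covariance certificate is the case $m=1$. Both questions are answered by the numbers $c_m$ defined by

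$$\frac1{c_m}=\max\big\{2q(0)q'(0):\ \deg q\le m,\ |q|\le1\text{ on }[-1,1]\big\}.\tag{1}$$

Our results are as follows.

- We show that $\beta_m(\gamma)\sim c_m\gamma L$ whenever $m=o(L)$ (Corollary 3.4.1).
- For fixed $m$, we give a polynomial-time filter with error $c_m\gamma L+O_m(\gamma\sqrt L)$. It uses $\tilde O(d^m)\,\mathrm{poly}(1/\gamma)$ samples (Theorem 4.2).
- We prove that efficient statistical query (SQ) algorithms need the equivalent of $d^{m+1-o(1)}$ samples to improve on $c_m$ (Theorem 5.1). Thus the constant and the sample exponent both match.
- For all $m\le L/8$, we obtain error $6\gamma L/m$ in time $d^{O(m)}\mathrm{poly}(1/\gamma)$, with a matching SQ bound of $d^{\Omega(m)}$ (Theorems 4.3 and 5.1). This covers the range of errors from $\gamma L$ down to $O(\gamma)$.
- We attain $c_m$ under differential privacy, with no prior bound on the mean (Theorem 4.4).

### 1.2 Related and Prior Work

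**Robust Statistics.** The closest work is by Diakonikolas, Kane and Stewart [3]. In our notation, they show that $\beta_m(\gamma)$ is $O(\gamma L/m)$ for $m\le L$, and that it is $\Omega(\gamma L/m^2)$. They deduce that error $O(\gamma)$ has SQ complexity $d^{\Omega(\sqrt L)}$, and they achieve this error in time $d^{O(L)}+\exp(L^{O(L)})$. To our knowledge these were the best bounds available. We close the gap between $m$ and $m^2$, remove the doubly exponential term, and find the leading constant. Tradeoffs for a more restricted, missing-data adversary appear in [4].

Several of our tools are borrowed. The hidden-direction argument in Section 5 is that of [3], built on [5]. Treating a small suspicious subspace separately goes back to [3, 6, 7]. Matching moments by duality is standard, as in [8]. Our second algorithm is a relative of the sum-of-squares estimator analyzed in [9]. The new ingredients are the extremal problem (1) and a low-rank filtering rule that realizes it with only about $d^m$ samples.

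**Differential Privacy.** The bound in [1] concerns corrupted Gaussian samples, so it does not control sensitivity on arbitrary inputs. We obtain privacy instead from subsample-and-aggregate [10] and Propose-Test-Release [11], following [12, 13]. Hopkins et al. [14] achieve private error $\tilde O(\gamma)$ with nearly optimal sample size, which is smaller than ours. Chen et al. [15] obtain the optimal constant on the sampling error $\sqrt{d/n}$ under privacy. Our concern is the constant on the corruption error.

## 2 Preliminaries

Throughout, $d\ge3$ and $\gamma$ is below a small absolute constant. In statements with $m$ fixed, that constant may depend on $m$. We often use that $L^{O(L)}\le1/\gamma$. The letter $g$ denotes a standard Gaussian scalar or vector. As usual, we ignore numerical precision in singular value decompositions and semidefinite programs.

### 2.1 Corruption, Filtering and Statistical Queries

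**Definition 2.1 ($\gamma$-corruption).** Clean points $y_1,\dots,y_n$ are drawn independently from $N(\mu,I)$. An adversary inspects them and replaces at most $\gamma n$, producing $x_1,\dots,x_n$.

In [1] the number of replacements is binomial. At our sample sizes it is at most $(\gamma+\gamma^2)n$ with high probability, which does not affect our error bounds.

**Theorem 2.1 (DKKLMS [2]).** Given $n\ge(d/\gamma^2)\,\mathrm{polylog}(d/\gamma\tau)$ points that are $\gamma$-corrupted, a polynomial-time algorithm estimates $\mu$ to within $O(\gamma L)$ with probability at least $1-\tau$.

**Definition 2.2 (Statistical queries [5]).** The oracle $\mathrm{VSTAT}(N)$ for a distribution $D$ receives a function $f:\mathbb R^d\to[0,1]$. It returns any number within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi=\mathbb E_Df$. It models access to $N$ samples.

### 2.2 Polynomials

**Fact 2.1 (A. and V. Markov [16]).** If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le k^2$ on $[-1,1]$, and $|p^{(j)}(0)|\le k^j$ for all $j$.

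Let $\mathrm{He}_j$ be the monic Hermite polynomial. Let $H_j(x)$ be the symmetric tensor with $\langle v^{\otimes j},H_j(x)\rangle=\mathrm{He}_j(\langle v,x\rangle)$ for unit $v$. Unless stated otherwise, we view a tensor of order $j$ as a $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$ matrix.

**Fact 2.2 (Hermite identities and hypercontractivity, see [17]).**

1. $\mathbb EH_j(\mu+g)=\mu^{\otimes j}$, and $\mathbb E\langle A,H_j(g)\rangle^2\le j!\,\|A\|_F^2$.
2. $\langle A,H_j(\mu+x)\rangle=\sum_{S\subseteq[j]}\langle A_S,H_{j-|S|}(x)\rangle$, where $A_S$ is $A$ contracted with $\mu$ in the slots $S$.
3. If $\deg p\le j$ and $s\ge2$, then $\|p(g)\|_{L^s}\le s^{j/2}\|p(g)\|_{L^2}$.

## 3 Sharp Error Guarantees

A corruption both deletes and inserts mass. Deleted mass lies essentially in $[-L,L]$, because the Gaussian has too little elsewhere. Inserted mass can lie anywhere. We therefore test the data with a polynomial that is at most $1$ on this interval and nonnegative everywhere. Corruption can lower its expectation by only about $\gamma$, and (1) finds the steepest such polynomial.

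We need three lemmas, which are proved in the Appendix.

**Lemma 3.1.** Suppose that $\deg P\le2m$, that $P\ge0$ on $\mathbb R$, and that $P\le1$ on $[-1,1]$. Then $|P'(0)|\le1/c_m$. Moreover,

$$\max\{m/2,\ m-\pi/4\}\le1/c_m\le m-1/2,$$

and $c_1=2$, $c_2=0.722\ldots$, $c_3=0.428\ldots$.

For $m\le L/8$, put $\Lambda=L+2$ and $\kappa=2m/\Lambda\le1/4$. Let $q$ attain the maximum in (1), and define

$$P(x)=q(x/\Lambda)^2,\qquad P_v(x)=P(\langle v,x\rangle).$$

**Lemma 3.2.** Write $P=\sum_{j=0}^{2m}a_j\mathrm{He}_j$. Then

$$a_0\ge0,\qquad a_1\ge\frac{1-4\kappa^2}{c_m\Lambda},\qquad|a_j|\le\frac{2\kappa^j}{j!}.$$

For $|t|\le1$ we also have $\mathbb E(P(t+g)-1)_+\le\gamma e^{-L/2}$.

**Lemma 3.3.** There is an absolute constant $C$ with the following property. Let $1\le m\le L$, let $c$ be either $c_m$ or $1/(m+\frac12)$, and put $\theta=(1-C/\sqrt L)\,c\gamma L$. Then some distribution $Q$ has the first $2m+1$ moments of $N(0,1)$ and satisfies $d_{TV}(Q,N(\theta,1))\le\gamma$. The divergence $\chi^2(Q\,\|\,N(0,1))$ is finite in the first case and at most $4$ in the second.

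Our strict bound applies to any linear functional $\mathcal E$ on polynomials of degree at most $2m$. A weighted sum over the data is one example.

**Theorem 3.4.** Let $m\le L/8$, let $\eta\ge0$, and let $v$ be a unit vector. Suppose that $\mathcal E1\le1$ and $\mathcal EP_v\ge\mathbb EP_v(\mu+g)-\eta$. Then

$$\langle v,\mu-\mathcal Ex\rangle\le\frac{c_m\Lambda}{1-4\kappa^2}\Big(\eta+2\sum_{j=2}^{2m}\frac{\kappa^j}{j!}\big|\langle v^{\otimes j},\mathcal EH_j-\mu^{\otimes j}\rangle\big|\Big).$$

*Proof.* Expanding both sides of the hypothesis in Hermite polynomials gives

$$a_1\langle v,\mu-\mathcal Ex\rangle\le\eta+a_0(\mathcal E1-1)+\sum_{j\ge2}a_j\langle v^{\otimes j},\mathcal EH_j-\mu^{\otimes j}\rangle.$$

The term containing $a_0$ is nonpositive. Now apply Lemma 3.2. ∎

**Corollary 3.4.1.** For $1\le m\le L/8$,

$$\beta_m(\gamma)=\big(1+O(L^{-1/2}+m^2/L^2)\big)\,c_m\gamma L.$$

*Proof.* Lemma 3.3 gives the lower bound. For the upper bound, take $Q$ and $\theta$ as in the definition of $\beta_m$. The distributions $Q$ and $N(\theta,1)$ have unit variance and share a component of mass $1-\gamma$. By Cauchy–Schwarz, each mean is within $\sqrt{\gamma/(1-\gamma)}$ of the mean of that component. Hence $\theta^2\le5\gamma$. By Lemma 3.2,

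$$\mathbb E_QP\ge\mathbb E\min\{P(\theta+g),1\}-\gamma\ge\mathbb EP(\theta+g)-\gamma-\gamma e^{-L/2}.$$

Apply Theorem 3.4 in one dimension with $\mathcal E=\mathbb E_Q$. The sum there is $O(\kappa^2\theta^2)=O(\kappa^2\gamma)$. ∎

## 4 Robust Mean Estimation with the Sharp Constant

Let $C_0$ be a large absolute constant, and set

$$n_m=(d\ln d)^m(\gamma^{-1}\ln d)^{C_0},\qquad r=\lceil L\rceil,\qquad t_j=8\sqrt{j!}\,(2L)^j.$$

Both algorithms first move the origin to the estimate of Theorem 2.1, run with $\tau=\gamma$. With probability at least $1-\gamma$ we then have $\|\mu\|\le\gamma^{3/4}$.

To attain $c_m$, a filter must discard only $o(\gamma n)$ clean points. It therefore cannot repair moments that the adversary distorted by deletion. Algorithm 1 confines the distortion to a few directions and uses medians there. Algorithm 2 instead adds mass back. This loses a factor of about two, but works for growing $m$.

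**Algorithm 1** `Sharp-Mean-Estimation`

1. Recenter the data and set all weights $w_i=1$.
2. For $1\le j\le2m$, let $M_j=\frac1n\sum_iw_iH_j(x_i)$. Let $B_j$ be its best approximation of rank at most $r$.
3. If $\|B_j\|_F>4\gamma t_j$ for some $j\ge2$:
   - Put $p(x)=\langle B_j,H_j(x)\rangle/\|B_j\|_F$ and $s_i=(|p(x_i)|-t_j)_+$.
   - Let $s_{\max}$ be the largest score among points with $w_i>0$.
   - If $s_{\max}>0$, multiply each $w_i$ by $1-s_i/s_{\max}$ and return to Step 2.
4. Reshape each $B_j$ with $j\ge2$ as a $d\times d^{j-1}$ matrix, and take its top $\min(r,d)$ left singular vectors. Let $V$ be the span of all these vectors.
5. Return the vector that agrees with $M_1$ on $V^\perp$ and equals, on $V$, the coordinatewise median of the $x_i$ in an orthonormal basis of $V$.

**Algorithm 2** `Moment-Completion`

1. Recenter the data.
2. By semidefinite programming, find $w\in[0,1]^n$ and a linear functional $\mathcal N$ on polynomials of degree at most $2m$ that meet the following constraints, where $\mathcal Ep=\frac1n\sum_iw_ip(x_i)+\mathcal Np$:
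   - $\sum_i(1-w_i)\le\gamma n$ and $\mathcal E1\le1$;
   - $\mathcal N(p^2)\ge0$ whenever $\deg p\le m$;
   - $\|\mathcal EH_j\|_{op}\le2\gamma^{3/2}$ for $2\le j\le2m$.
3. Return $\mathcal Ex$.

The next lemma, proved in the Appendix, collects what we need from the clean points.

**Lemma 4.1.** Let $m\le L/8$ and $n\ge n_m$. With probability at least $1-\gamma$, the following hold for every choice of origin with $\|\mu\|\le\gamma^{3/4}$, every unit vector $v$, and every $2\le j\le2m$.

(a) $\|\frac1n\sum_iH_j(y_i)\|_{op}\le2\gamma^{3/2}$.

(b) If $p=\langle A,H_j\rangle$ with $\operatorname{rank}A\le r$ and $\|A\|_F=1$, then $|\frac1n\sum_ip(y_i)|\le\gamma$ and $\frac1n\sum_i(|p(y_i)|-t_j)_+\le2\gamma^3$.

(c) For all $\omega\in[0,1]^n$,

$$\frac1n\sum_i\omega_iP_v(y_i)\ge\mathbb EP_v(\mu+g)-\frac1n\sum_i(1-\omega_i)-2\gamma e^{-L/2}.$$

(d) At most $(\frac12-2\gamma)n$ points have $\langle v,y_i-\mu\rangle\ge10\gamma$.

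**Theorem 4.2.** Fix $m$ and let $n\ge n_m$. Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability at least $1-2\gamma$, its error is at most $c_m\gamma L+O_m(\gamma\sqrt L)$.

*Proof.* Each pass sets a weight to zero, so there are at most $n$ passes. Each matrix has at most $n^2$ entries. This gives the running time.

Assume that recentering succeeds and that Lemma 4.1 holds. Let $J$ be the set of replaced indices. Put $\omega_i=w_i$ for $i\notin J$ and $\omega_i=0$ for $i\in J$.

*Little clean weight is lost.* We show by induction that the weight removed outside $J$ is at most $\gamma$ times the weight removed inside $J$. This invariant implies

$$\frac1n\sum_i(1-\omega_i)\le\gamma+\gamma^2.\tag{2}$$

Suppose that the condition in Step 3 holds. By (2) and Lemma 4.1(b),

$$\begin{aligned}4\gamma t_j&<\frac1n\sum_iw_ip(x_i)\\&=\frac1n\sum_ip(y_i)-\frac1n\sum_i(1-\omega_i)p(y_i)+\frac1n\sum_{i\in J}w_ip(x_i)\\&\le\gamma+\big[(\gamma+\gamma^2)t_j+2\gamma^3\big]+\Big[\gamma t_j+\frac1n\sum_{i\in J}w_is_i\Big].\end{aligned}$$

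Since $t_j\ge8$, we get $\frac1n\sum_{i\in J}w_is_i\ge\gamma$. In particular $s_{\max}>0$. On the other hand, $\frac1n\sum_{i\notin J}w_is_i\le2\gamma^3\le\gamma^2$. Point $i$ loses weight $w_is_i/s_{\max}$, so the invariant is preserved. It also follows that Step 4 is reached with $\|B_j\|_F\le4\gamma t_j$ for every $j\ge2$.

*Error on $V^\perp$.* Let $v\in V^\perp$ be a unit vector. The $(r+1)$st singular value of $M_j$ is at most $\|B_j\|_F/\sqrt r$. The same is true of the reshaped $B_j$. Therefore

$$|\langle v^{\otimes j},M_j\rangle|\le\|M_j-B_j\|_{op}+|\langle v^{\otimes j},B_j\rangle|\le8\gamma t_j/\sqrt r.$$

Take $\mathcal Ep=\frac1n\sum_iw_ip(x_i)$. Since $P_v\ge0$, Lemma 4.1(c) and (2) give the hypothesis of Theorem 3.4 with $\eta=\gamma+\gamma^2+2\gamma e^{-L/2}$. We have $\kappa^jt_j=O_m(1)$ and $\|\mu\|^2\le\gamma^{3/2}$, so

$$\langle v,\mu-M_1\rangle\le\frac{c_m\Lambda}{1-4\kappa^2}\big(\gamma+O_m(\gamma/\sqrt L)\big)=c_m\gamma L+O_m(\gamma\sqrt L).$$

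*Error on $V$.* Apply Lemma 4.1(d) to each basis vector and its negative. Each median then has error at most $10\gamma$. Since $\dim V\le2mr$, the error on $V$ is $O_m(\gamma\sqrt L)$. ∎

**Theorem 4.3.** Let $1\le m\le L/8$ and $n=\lceil n_m\rceil$. Algorithm 2 runs in time $d^{O(m)}\gamma^{-O(1)}$. With probability at least $1-2\gamma$, its error is at most $6\gamma L/m$. In particular, error $50\gamma$ is attainable in time $d^{O(L)}\gamma^{-O(1)}$.

*Proof.* The program has size $\mathrm{poly}(n)$. Assume the same two events as before. To see that the program is feasible, let $w$ be the indicator of the complement of $J$, and let $\mathcal Np=\frac1n\sum_{i\in J}p(y_i)$. Then $\mathcal E$ is the average over the clean sample, and Lemma 4.1(a) applies.

Now take any feasible solution and define $\omega$ as before. Then $\frac1n\sum_i(1-\omega_i)\le2\gamma$. Since $P_v$ is a square, $\mathcal EP_v\ge\frac1n\sum_i\omega_iP_v(y_i)$. By Lemma 4.1(c), Theorem 3.4 applies to every $v$ with $\eta=2\gamma+2\gamma e^{-L/2}$. The sum in that theorem is $O(\gamma^{3/2})$. Using $c_m\le2/m$ and $\kappa\le1/4$, we obtain

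$$\|\mu-\mathcal Ex\|\le\big(\tfrac{16}3+o(1)\big)\gamma L/m.$$

For the last claim take $m=\lfloor L/8\rfloor$. ∎

Recall that an algorithm is $(\epsilon,\delta)$-differentially private if changing one record of any input raises the probability $\pi$ of any output event to at most $e^\epsilon\pi+\delta$.

**Theorem 4.4.** Fix $m$. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $K=\lceil\sqrt d\ln(1/\delta)/(\epsilon\gamma)\rceil$. For $n\ge K\lceil n_m\rceil$, a polynomial-time $(\epsilon,\delta)$-differentially private algorithm has error at most $c_m\gamma L+O_m(\gamma\sqrt L)$ with probability at least $9/10$.

*Proof.* Split the data at random into $K$ blocks of size $\lfloor n/K\rfloor$. Run Algorithm 1 on each block with corruption level $\gamma+\gamma^2$. Scan the pairs of outputs in a fixed order. Delete a pair if both members are still present and they are more than $1$ apart. Let $Z$ be the set of survivors. If $|Z|\ge K/2$ and $|Z|+\mathrm{Lap}(4/\epsilon)\ge3K/4$, release the mean of $Z$ plus $N(0,\sigma^2I)$, where $\sigma=8\sqrt{2\ln(1.25/\delta)}/(\epsilon K)$. Otherwise abstain.

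*Privacy.* We use a standard property of greedy matching. Compare the scan with one in which a single output is absent from the start. The two sets of present indices always differ in exactly one element. Indeed, if the extra element is deleted, its partner becomes the extra element of the other scan.

One record affects one block, so $|Z|$ changes by at most $2$ between neighboring inputs. Survivors have diameter at most $1$. If $|Z|\ge K/2$ on both inputs, the mean therefore changes by at most $4/K$. Privacy then follows by composing the Laplace and Gaussian mechanisms [18]. Otherwise $|Z|<K/2+2$ on both inputs, and each abstains with probability at least $1-\delta$.

*Accuracy.* By Chebyshev's inequality, a block has corruption level above $\gamma+\gamma^2$ with probability at most $\gamma$. So a block violates the bound of Theorem 4.2 with probability at most $4\gamma$. With probability $0.96$, at most $100\gamma K$ blocks fail in this way.

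Every deleted pair contains a failed block, so $|Z|\ge(1-200\gamma)K$. Every surviving failure is within $1$ of a success. Failures thus add $O(\gamma)$ to the error of the mean. With probability $0.98$, the test passes and the noise has norm $O(\gamma)$. ∎

## 5 Hardness Results

**Theorem 5.1.** Let $1\le m\le L$, and let $C$ be as in Lemma 3.3. Consider an algorithm that makes at most $T$ queries to $\mathrm{VSTAT}(N)$, in either of two settings.

(a) Fix $\xi\in(0,1)$ and let $d$ be sufficiently large in terms of $\gamma,m,\xi$. Put $N=d^{m+1-\xi}$, $T=\exp(d^{\xi/(m+2)}/4)$ and $c=c_m$.

(b) Let $d\ge L^3$. Put $N=d^{(m+1)/2}/16$, $T=\exp(\sqrt d/4)$ and $c=1/(m+\frac12)$.

Then there are a mean $\mu$, a distribution within total variation $\gamma$ of $N(\mu,I)$, and a valid oracle for it, on which the error is at least $(1-C/\sqrt L)\,c\gamma L$ with probability at least $2/5$.

*Proof.* Take $Q$ and $\theta$ from Lemma 3.3, and write $\chi^2$ for the divergence there. For a unit vector $v$, let $D_v$ be the product of $Q$ along $v$ and the standard Gaussian on $v^\perp$. Then $d_{TV}(D_v,N(\theta v,I))\le\gamma$.

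Let $1+h_v$ be the density of $D_v$ with respect to $N(0,I)$. By moment matching, $h_v(x)$ is a combination of the polynomials $\mathrm{He}_j(\langle v,x\rangle)$ with $j\ge2m+2$. Since $\mathbb E\,\mathrm{He}_j(\langle u,g\rangle)\mathrm{He}_l(\langle v,g\rangle)=j!\langle u,v\rangle^j\mathbf 1_{j=l}$,

$$|\mathbb Eh_u(g)h_v(g)|\le\chi^2|\langle u,v\rangle|^{2m+2}.$$

Put $\rho^2=d^{-1+\xi/(m+2)}$ in case (a) and $\rho^2=d^{-1/2}$ in case (b). Put $\tau^2=2\chi^2\rho^{2m+2}$. In both cases $2\tau^2\le1/N$.

Fix a query $f$. Under $N(0,I)$, let it have mean $\pi$ and variance $\sigma_f^2\le\pi(1-\pi)$. Let $\pi_v=\mathbb E_{D_v}f$. Suppose that $v_1,\dots,v_k$ satisfy $\pi_{v_i}-\pi>\tau\sigma_f$ and have pairwise inner products at most $\rho$ in absolute value. By Cauchy–Schwarz,

$$k^2\tau^2<\mathbb E\Big(\sum_ih_{v_i}(g)\Big)^2\le\chi^2(k+k^2\rho^{2m+2}).$$

Hence $k\le\rho^{-2m-2}\le d^{m+1}$.

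Take a maximal such family. The sets $\{v:|\langle v,v_i\rangle|>\rho\}$ then cover every $v$ with $\pi_v-\pi>\tau\sigma_f$, and each has spherical measure at most $2e^{-d\rho^2/2}$. The same argument applies to $1-f$. So a uniformly random $v$ satisfies $\Delta:=|\pi_v-\pi|\le\tau\sigma_f$, except with probability $4d^{m+1}e^{-d\rho^2/2}$.

For such $v$ we have $\Delta^2\le\tau^2(\pi_v(1-\pi_v)+\Delta)$. Thus either $\Delta\le2\tau^2$ or $\Delta^2\le2\tau^2\pi_v(1-\pi_v)$. In both cases $\pi$ is a valid answer.

Let the oracle answer $\pi$ whenever it is valid. By a union bound over the $T$ queries, with probability at least $9/10$ the algorithm produces the output $z$ that it would produce from exact answers for $N(0,I)$. This $z$ is independent of $v$. With probability at least $1/2$ we have $\langle z,v\rangle\le0$, and then $\|z-\theta v\|\ge\theta$. Averaging over $v$ completes the proof. ∎

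For a constant $A\ge1$, take $m=\lfloor L/(2A)\rfloor$ in part (b). It follows that error $A\gamma$ requires either $N=d^{\Omega(L)}$ or more than $\exp(\sqrt d/4)$ queries.

## 6 Discussion

Theorems 4.2 and 5.1(a) describe a staircase. For a non-integer $s>1$ and large $d$, the constant available from $d^s$ samples is $c_{\lfloor s\rfloor}$. Going from $d^{1.01}$ to $d^{1.99}$ samples gains nothing to first order. Going on to $d^{2.01}$ divides the error by about $2.77$. The private estimator uses about $d^{m+1/2}$ samples, which is on the same step as $d^m$. At that sample size, even non-private SQ algorithms cannot improve its constant.

The results have three limitations. First, the lower bounds are for SQ algorithms, so they are evidence of hardness for general algorithms and not a proof of it. Second, the constants describe the limit $\gamma\to0$. Since $L$ grows slowly, the lower-order terms matter at practical corruption levels. Third, we have not optimized the power of $1/\gamma$ in the sample size. We also do not know whether the constant $2$ is attainable privately with $\tilde O(d)$ samples.

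## 7 Conclusion

Asking for the best strict bound behind the certificate of robustness leads to the extremal problem (1). Its value gives the error left by checking $2m$ moments. A polynomial-time filter attains this value with about $d^m$ samples, and efficient SQ algorithms cannot improve it before about $d^{m+1}$. Letting $m$ grow determines, up to constants in the exponent, the SQ cost of every error level between $\gamma L$ and $O(\gamma)$.

## Appendix

### A.1 Proof for Lemma 3.1

Since $P\ge0$ on $\mathbb R$, we can write $P=|R|^2$ for a complex polynomial $R$ of degree at most $m$. Multiply $R$ by a unit scalar so that $R(0)$ is real, and put $q=\operatorname{Re}R$. Then $|q|\le1$ on $[-1,1]$ and $P'(0)=2q(0)q'(0)\le1/c_m$. Replacing $P(x)$ by $P(-x)$ gives the other sign.

For any $q$ admissible in (1), the odd part of $2q^2-1$ has degree at most $2m-1$ and is bounded by $1$ on $[-1,1]$. Fact 2.1 gives $2(q^2)'(0)\le2m-1$. Hence $1/c_m\le m-1/2$. For $m=1$, equality holds at $q=(1+x)/2$.

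For the lower bound, let $T_m$ be the Chebyshev polynomial and put $q_b(x)=T_m((1-b)x+b)$ for $0\le b<1$. This polynomial is admissible. Since $T_m^2=(1+T_{2m})/2$,

$$(q_b^2)'(0)=F(b),\qquad F(y):=\tfrac12(1-y)T_{2m}'(y).$$

At $b=\sin(\pi/4m)$ we have $|T'_{2m}(b)|=2m/\cos(\pi/4m)$. Thus $1/c_m\ge m(1-b)\ge m-\pi/4$. This is at least $m/2$ when $m\ge2$.

For the exact values, let $b$ be the critical point $0.322\ldots$ of $F$ when $m=2$, and the critical point $0.231\ldots$ when $m=3$. The polynomial $W(x)=F((1-b)x+b)$ has $W'(0)=0$. It has $2m$ simple zeros

$$z_j=\frac{\cos(j\pi/2m)-b}{1-b},\qquad0\le j<2m.$$

A polynomial $P$ of degree at most $2m$ differs from its Lagrange interpolant at these points by a constant multiple of $W$. Differentiating at $0$ gives

$$P'(0)=\sum_j\lambda_jP(z_j),\qquad\lambda_j=-\frac{W(0)}{z_j^2W'(z_j)}.$$

The $\lambda_j$ alternate in sign. The nodes with even $j$ lie in $[-1,1]$, because $b\le(1-\cos(\pi/m))/2$ in both cases. So every $P$ as in the lemma satisfies $\operatorname{sign}(\lambda_0)P'(0)\le\sum_{j\text{ even}}|\lambda_j|$.

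Equality holds for $q_b^2$, which is $1$ at the even nodes and $0$ at the odd ones. By reflection, $1/c_m=|F(b)|$. This equals $1.384\ldots$ for $m=2$ and $2.336\ldots$ for $m=3$. ∎

### A.2 Proof for Lemma 3.2

Fact 2.1 gives $|P^{(j)}(0)|\le\kappa^j$. Gaussian integration by parts and Taylor expansion give

$$j!\,a_j=\mathbb EP^{(j)}(g)=\sum_{i\ge0}\frac{P^{(j+2i)}(0)}{2^i\,i!}.$$

Therefore $j!\,|a_j|\le\kappa^je^{\kappa^2/2}\le2\kappa^j$ and $a_1\ge P'(0)-\kappa^3$. We have $P'(0)=1/(c_m\Lambda)$, and Lemma 3.1 gives $\kappa\le4/(c_m\Lambda)$. This proves the bound on $a_1$. Also $a_0=\mathbb EP(g)\ge0$.

Taylor expansion further gives $(P(x)-1)_+\le e^{\kappa|x|}\mathbf 1\{|x|>\Lambda\}$. For $u\ge\kappa$,

$$\mathbb E\,e^{\kappa|g|}\mathbf 1\{|g|>u\}=2e^{\kappa^2/2}\Pr[g>u-\kappa]\le e^{\kappa u-u^2/2}.$$

Take $u=L+1$. For $|t|\le1$ we get

$$\mathbb E(P(t+g)-1)_+\le e^{\kappa\Lambda-(L+1)^2/2}\le\gamma e^{2m-L}\le\gamma e^{-L/2}.\qquad∎$$

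### A.3 Proof for Lemma 3.3

Consider the distributions

$$Q=N(\theta,1)+\gamma(\nu_+-\nu_-),$$

where $\nu_\pm$ are probability measures and $\gamma\nu_-\le N(\theta,1)$. In the first case, require $\nu_+$ to have a bounded, compactly supported density. In the second case, require $\gamma\nu_+\le N(\theta,1)$. Every such $Q$ is within total variation $\gamma$ of $N(\theta,1)$. Its divergence is finite in the first case and at most $4e^{\theta^2}-1\le4$ in the second.

The vectors of first $2m+1$ moments of these distributions form a convex set. Suppose that the moment vector of $N(0,1)$ is not in it. By separation in finite dimensions, some nonconstant polynomial $R$ of degree at most $2m+1$ satisfies

$$\mathbb ER(\theta+g)-\mathbb ER(g)\ge\gamma\,(\mathbb E_{\nu_-}R-\mathbb E_{\nu_+}R)\tag{3}$$

for all allowed $\nu_\pm$. This inequality is preserved by adding a constant to $R$ or multiplying $R$ by a positive number.

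*Normalization.* Put $\ell=L-1$. In the first case, $\nu_+$ can concentrate near any real point, so (3) forces $R$ to be bounded below. Its degree is therefore at most $2m$. Normalize so that $\min_{\mathbb R}R=0$ and $\max_{[-\ell,\ell]}R=1$. In the second case, normalize so that $R$ has minimum $0$ and maximum $1$ on $[-\ell,\ell]$.

*The right side of (3).* Since $\theta\le1/2$, the density of $N(\theta,1)$ on $[-\ell,\ell]$ is at least $e^{-(L-1/2)^2/2}/\sqrt{2\pi}\ge\gamma L^2$. We may thus take $\nu_-$ uniform on a subinterval of length $L^{-2}$ that contains a maximizer of $R$. Fact 2.1 gives $|R'|=O(L)$ on $[-\ell,\ell]$, so $\mathbb E_{\nu_-}R\ge1-O(1/L)$.

Choose $\nu_+$ near a minimizer. Use a sufficiently short interval in the first case, and a subinterval of $[-\ell,\ell]$ of length $L^{-2}$ in the second. The right side of (3) is then at least $\gamma(1-O(1/L))$.

*The left side of (3).* For $|x|\le\sqrt L$, rescale the interval of radius $\ell-\sqrt L$ around $x$ to $[-1,1]$. Apply Lemma 3.1 in the first case, and Fact 2.1 to $2R-1$ in the second. Both give

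$$|R'(x)|\le\frac1{c(\ell-\sqrt L)}.$$

For all $x$, Taylor expansion at $0$ and Fact 2.1 give $|R'(x)|\le\kappa'e^{\kappa'|x|}$, where $\kappa'=(2m+1)/\ell$. Here $\kappa'\le3$ and $\kappa'=O(1/(cL))$. By the Gaussian tail bound, uniformly in $0\le s\le\theta$,

$$\mathbb ER'(s+g)\le\frac{1+O(L^{-1/2})}{cL}.$$

Integrating over $s$ and using (3), we get $\theta\ge(1-O(L^{-1/2}))\,c\gamma L$. The implied constant is absolute and does not depend on $C$. This contradicts the choice of $\theta$ when $C$ is large. ∎

### A.4 Proof for Lemma 4.1

*A norm on polynomials.* Let $\|p\|_*$ be the least total nuclear norm $\sum_{a,b}\|A_{ab}\|_{nuc}$ over all representations

$$p=\sum_{0\le a,b\le m}\langle A_{ab},H_{a+b}\rangle,\qquad A_{ab}\in\mathbb R^{d^a\times d^b}.$$

Contracting a slot with a vector of norm at most $1$ increases neither the nuclear norm nor the Frobenius norm. So Fact 2.2(2) gives $\|p(\mu+\cdot)\|_*\le4^m\|p\|_*$ whenever $\|\mu\|\le1$.

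*Uniform concentration.* Let $g_i=y_i-\mu$, which does not depend on the origin. Let $\psi$ range over the $2m+2$ functions

$$u,\qquad(u-1)_+,\qquad\min\{u_+,\gamma\},\qquad(|u|-t_j)_+\quad(2\le j\le2m).$$

We claim that with probability at least $1-\gamma$, every such $\psi$ satisfies

$$\sup_{\|p\|_*\le1/\gamma}\Big|\frac1n\sum_i\psi(p(g_i))-\mathbb E\psi(p(g))\Big|\le\gamma^3.\tag{4}$$

Each $\psi$ is $1$-Lipschitz and vanishes at $0$. Let $\sigma_i$ be independent random signs. By symmetrization and contraction [19], the expected supremum is at most

$$\frac4\gamma\sum_{a,b\le m}\mathbb E\Big\|\frac1n\sum_i\sigma_iH_{a+b}(g_i)\Big\|_{op},\tag{5}$$

where each tensor is viewed as a $d^a\times d^b$ matrix.

We use the following inequality [20, Theorem I]. If $S=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices and $\lambda=\ln(d_1+d_2)$, then

$$\mathbb E\|S\|_{op}=O\Big(\sqrt{\lambda\max\{\|\mathbb ESS^\top\|_{op},\|\mathbb ES^\top S\|_{op}\}}+\lambda\sqrt{\mathbb E\max_i\|S_i\|_{op}^2}\Big).$$

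Write $H=H_{a+b}(g)$. For a unit vector $u$, sum Fact 2.2(1) over the standard basis vectors $e$ of $\mathbb R^{d^b}$. This gives

$$\mathbb E\|H^\top u\|^2=\sum_e\mathbb E\langle u\otimes e,H\rangle^2\le(2m)!\,d^m.$$

The same bound holds for the transpose. Next put $s=\ln n$. Minkowski's inequality and Fact 2.2(3), applied to each entry, give

$$\mathbb E\max_i\|H_{a+b}(g_i)\|_F^2\le\big(n\,\mathbb E\|H\|_F^s\big)^{2/s}\le e^2s^{2m}(2m)!\,d^{2m}.$$

Hence each expectation in (5) is at most

$$L^{O(L)}\Big(\sqrt{\frac{d^m\ln d}n}+\frac{d^m(\ln n)^m\ln d}n\Big).$$

This expression decreases in $n$ for $n\ge n_m$. At $n=n_m$ we have $\ln n=O(L^2\ln d)$, so it is at most $L^{O(L)}\gamma^{C_0/2}\le\gamma^6$ when $C_0\ge14$. The expected suprema, summed over all $\psi$, thus total at most $\gamma^4$. Markov's inequality proves (4).

*The four claims.* Each polynomial used below has norm at most $4^m\max\{\sqrt r,3\}\le1/\gamma$ as a function of $g$. So (4) applies to it.

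(a) Take $\psi(u)=u$ and $p=\langle A,H_j(\mu+\cdot)\rangle$ with $\|A\|_{nuc}\le1$. The Gaussian mean of $p$ is at most $\|\mu\|^j\le\gamma^{3/2}$ in absolute value. The claim follows from the duality of the nuclear and operator norms.

(b) The first bound follows as in (a). For the second, Fact 2.2 shows that $Y=p(\mu+g)$ has $\|Y\|_{L^2}\le2^j\sqrt{j!}$. With $s=2\ln(1/\gamma)$, hypercontractivity gives $\|Y\|_{L^s}\le t_j/8$. Therefore

$$\mathbb E(|Y|-t_j)_+\le\frac{\mathbb E|Y|^s}{t_j^{s-1}}\le t_j8^{-s}\le t_j\gamma^4\le\gamma^3.$$

Now apply (4).

(c) Lemma 3.2 gives $\|P_v\|_*\le\sum_j|a_j|\le3$. Pointwise,

$$\omega_iP_v(y_i)\ge P_v(y_i)-(1-\omega_i)-(P_v(y_i)-1)_+.$$

Average over $i$. Then apply (4) with $\psi(u)=u$ and $\psi(u)=(u-1)_+$, together with the tail bound in Lemma 3.2. The resulting loss is at most $2\gamma^3+\gamma e^{-L/2}\le2\gamma e^{-L/2}$.

(d) Take $\psi(u)=\min\{u_+,\gamma\}$ and $p(g)=\langle v,g\rangle-9\gamma$. By (4), the fraction of points with $\langle v,g_i\rangle\ge10\gamma$ is at most $\Pr[\langle v,g\rangle>9\gamma]+\gamma^2\le\frac12-2\gamma$. ∎
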